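# Exponentiated Gradient Regret via the AM–GM Inequality

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diversity ranker that mixes several graphs must learn how much weight to give each one. Dubey, Chakrabarti and Bhattacharyya learn these weights by exponentiated gradient. Their main guarantee concerns $T$ convex losses on a simplex of $F$ weights, with subgradients bounded by $m$ in the maximum norm. From a uniform start, with step size $\sqrt{\log F/(m^2T)}$, the average regret is at most $2m\sqrt{(\log F)/T}$. The usual proofs of this bound rely on Hoeffding's lemma, Pinsker's inequality, or a quadratic estimate that fails for large steps and so needs a second case. Here we give a proof in three displays that uses none of these. It averages the normalizer of the update with its mirror image, applies the inequality of arithmetic and geometric means, and finishes with $\cosh y\le e^{y^2/2}$. The averaging device is borrowed from Pták's proof of the Kantorovich inequality. The algorithm and the constant are unchanged, and one argument covers all horizons.

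**Categories and Subject Descriptors:** I.2.6 [**Artificial intelligence**]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** regret, exponentiated gradient, AM–GM inequality, ranking

## 1. INTRODUCTION

Documents can resemble or cover one another in many ways, and each way defines a graph. The graph center diversity (GCD) framework of Dubey *et al.* [5] combines the personalized PageRank matrices of $F$ such graphs using a probability vector $\lambda$. Training queries arrive one at a time, and $\lambda$ is updated multiplicatively after each.

That paper proves three propositions. Two are hardness statements about inference, which we do not revisit. The third, Proposition 3, bounds the regret of the trainer. We take it as the main theorem and give it a simpler proof.

### 1.1 Prior art

The trainer is the exponentiated gradient (EG) algorithm [9], a relative of weighted majority [11] and Hedge [7]. Its analysis has two parts. The *bookkeeping* part accumulates the updates over time and involves only algebra. The *one-step* part bounds the normalizer of a single update.

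The known proofs differ mainly in the second part. The *quadratic* approach replaces the exponential by a parabola. The *Hoeffding* approach differentiates a log-partition function twice. The *mirror descent* approach uses strong convexity of negative entropy. Section 2 reviews each of them.

### 1.2 Our contributions

Each of these approaches carries some overhead.

- No parabola lies above the exponential everywhere. The quadratic approach therefore restricts the step size, and needs a separate argument for short horizons.
- The Hoeffding and mirror descent approaches avoid that restriction by calling on a lemma whose own proof is a substantial part of the work.

Our contribution is a one-step estimate with neither kind of overhead. It is the single line (7) below.

- It uses only AM–GM and a termwise comparison of two power series.
- It holds for every step size and for gradients of either sign.
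- It yields exactly the constant in [5].

The bookkeeping is classical, and the estimate as a statement is weaker than Hoeffding's lemma. What we offer is the shorter derivation. We have not found this analysis of EG in the literature.

Section 3 sets up the problem and checks the preliminaries, so that nothing is imported from [5]. Section 4 contains the proof. Section 5 compares it with the alternatives.

## 2. RELATED WORK

In this section $\lambda$ is a probability vector, $\|g\|_\infty\le m$, $\eta>0$, and $Z=\sum_f\lambda_fe^{-\eta g_f}$. The one-step estimate needed for the constant in [5] is

$$Z\,e^{\eta\lambda^\top g}\le e^{\eta^2m^2}. \tag{1}$$

### 2.1 Quadratic bounds

Dubey *et al.* [5], following Duchi *et al.* [6], telescope a Kullback–Leibler divergence. They obtain (1) from $e^y\le1+y+y^2$ and $\log(1+y)\le y$. Lattimore [10, Theorem 7.7] gives a compact proof of this type, the simplest earlier one that we know. It replaces the divergence by the observation that the final weights are at most 1, and we do the same. The quadratic bound remains in current use [13, Appendix A.5].

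These proofs assume $\eta m\le1$. Some restriction is needed, because $e^2>1+2+2^2$. At the prescribed step size, the assumption says $T\ge\log F$, which is not a hypothesis of the proposition in [5]. A complete proof along these lines must treat $T<\log F$ separately, using the crude regret bound $2m$.

### 2.2 Hoeffding's lemma and symmetrization

Hoeffding's lemma [8] gives (1) with the better exponent $\eta^2m^2/2$, and underlies the textbook analysis [3, 4]. To prove it, one computes two derivatives of $\log Z$ in $\eta$, bounds the second as a variance, and applies Taylor's theorem.

A well-known shortcut is symmetrization [14, Example 2.4]. In our notation, it amounts to

$$Z\,e^{\eta\lambda^\top g}\le\sum_{f,f'}\lambda_f\lambda_{f'}\cosh\big(\eta(g_f-g_{f'})\big)\le e^{2\eta^2m^2}.$$

This is close in spirit to our argument, but too weak for (1). It gives regret $3m\sqrt{(\log F)/T}$ at the prescribed step size.

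### 2.3 Mirror descent and exact identities

The mirror descent analysis [2, 6] combines a three-point identity for the divergence with the inequalities of Pinsker, Hölder and Young. Regret for linear losses can also be decomposed exactly, in terms of the *mixability gaps* $\lambda^\top g+\eta^{-1}\log Z$ [1, 4]. Such identities still need an estimate like (1) to produce a rate.

### 2.4 The Kantorovich inequality

For $y_f\in[1/c,c]$, the Kantorovich inequality states that

$$\Big(\sum_f\lambda_fy_f\Big)\Big(\sum_f\lambda_f/y_f\Big)\le\Big(\frac{c+1/c}{2}\Big)^2.$$

Pták [12] proves it by adding the two factors and applying AM–GM. This is the idea we borrow. With $y_f=e^{\eta g_f}$, the Kantorovich and Jensen inequalities together give $Ze^{\eta\lambda^\top g}\le\cosh^2(\eta m)$. We do not invoke either result, because the two steps merge into one application of weighted AM–GM.

## 3. LEARNING FEATURE WEIGHTS

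We use the following notation. Logarithms are natural.

- $f\in\{1,\dots,F\}$ indexes features, and $t\in\{1,\dots,T\}$ indexes queries.
- $\mathcal S_F$ is the simplex of probability vectors in $\mathbb R^F$.
- $\mathrm{KL}(\lambda,\nu)=\sum_f\lambda_f\log(\lambda_f/\nu_f)$, with $0\log0=0$.
- $\lambda_t\in\mathcal S_F$ is the weight vector for query $t$, with coordinates $\lambda_{tf}$. As in the proof in [5], $\lambda_1$ is uniform.
- $l_t$ is the loss for query $t$, and $g_t$ is a subgradient of $l_t$ at $\lambda_t$.

The last item means that

$$l_t(\lambda_t)-l_t(\lambda)\le(\lambda_t-\lambda)^\top g_t\qquad\text{for all }\lambda\in\mathcal S_F. \tag{2}$$

With $\lambda^*$ minimizing $\sum_t l_t$ over $\mathcal S_F$, the average *regret* is

$$R=\frac1T\sum_{t=1}^T\big(l_t(\lambda_t)-l_t(\lambda^*)\big).$$

### 3.1 Two elementary inequalities

The first is weighted AM–GM. For positive numbers $y_i$ and positive weights $w_i$ summing to 1,

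$$\prod_i y_i^{w_i}\le\sum_i w_iy_i, \tag{3}$$

with equality only if all the $y_i$ are equal.

The second holds for all real $y$, because $(2k)!\ge2\cdot4\cdots(2k)=2^kk!$:

$$\cosh y=\sum_{k\ge0}\frac{y^{2k}}{(2k)!}\le\sum_{k\ge0}\frac{y^{2k}}{2^kk!}=e^{y^2/2}. \tag{4}$$

### 3.2 The update

This subsection and the next are routine. They match the formulation of [5] to the usual setting of EG, and are common to all the proofs in Section 2.

The trainer sets

$$\lambda_{t+1}=\arg\min_{\lambda\in\mathcal S_F}\ \mathrm{KL}(\lambda,\lambda_t)+\eta(\lambda-\lambda_t)^\top g_t. \tag{5}$$

The solution is

$$\lambda_{t+1,f}=\frac{\lambda_{tf}\,e^{-\eta g_{tf}}}{Z_t},\qquad\text{where}\quad Z_t=\sum_f\lambda_{tf}\,e^{-\eta g_{tf}}. \tag{6}$$

To check this, suppose $\lambda_t$ is strictly positive, and let $\nu$ be the vector on the right of (6). The objective in (5) differs from $\mathrm{KL}(\lambda,\nu)$ by a constant. By (3), taken over the support of $\lambda$,

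$$e^{-\mathrm{KL}(\lambda,\nu)}=\prod_{f:\lambda_f>0}(\nu_f/\lambda_f)^{\lambda_f}\le\sum_{f:\lambda_f>0}\nu_f\le1,$$

with equality throughout exactly when $\lambda=\nu$. So $\nu$ is the unique minimizer. It is strictly positive, and (6) follows for all $t$ by induction.

### 3.3 The GCD loss

In [5], $l_t=\max\{0,h_t\}$. Here $h_t(\lambda)$ is the negative entropy of a mixture $\sum_f\lambda_fp^*_{tf}$ of given probability vectors, minus an affine function of $\lambda$. Thus $h_t$ is convex. It is differentiable at the strictly positive point $\lambda_t$, since each coordinate of the mixture is either positive there or identically zero.

If $h_t(\lambda_t)\le0$, the trainer takes $g_t=0$, and (2) holds because $l_t(\lambda_t)=0\le l_t(\lambda)$. Otherwise it takes $g_t=\nabla h_t(\lambda_t)$, and

$$l_t(\lambda_t)-l_t(\lambda)\le h_t(\lambda_t)-h_t(\lambda)\le(\lambda_t-\lambda)^\top g_t.$$

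So the GCD loss satisfies (2). No other property of it will be used.

## 4. THE REGRET BOUND

If $F=1$, the simplex is a point and $R=0$, so we take $F\ge2$. The losses may depend on the current and earlier iterates, as they do when GCD runs inference during training.

**Proposition 1.** *Let $F\ge2$, $T\ge1$ and $m,\eta>0$. Run iteration (5) from the uniform vector $\lambda_1$. Suppose that each $g_t$ satisfies (2) and $\|g_t\|_\infty\le m$. Then*

$$R\le\frac{\log F}{\eta T}+\eta m^2.$$

*In particular, $\eta=\sqrt{\dfrac{\log F}{m^2T}}$ gives $R\le2m\sqrt{\dfrac{\log F}{T}}$.*

*Proof.* Apply (3) to the numbers $Z_t,e^{\eta g_{t1}},\dots,e^{\eta g_{tF}}$ with weights $\frac12,\frac12\lambda_{t1},\dots,\frac12\lambda_{tF}$, and then apply (4):

$$\sqrt{Z_t\,e^{\eta\lambda_t^\top g_t}}\;\le\;\frac12Z_t+\frac12\sum_f\lambda_{tf}\,e^{\eta g_{tf}}\;=\;\sum_f\lambda_{tf}\cosh(\eta g_{tf})\;\le\;e^{\eta^2m^2/2}. \tag{7}$$

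Squaring gives $1/Z_t\ge\exp(\eta\lambda_t^\top g_t-\eta^2m^2)$. Hence, by (6), every feature $f$ satisfies

$$1\;\ge\;\lambda_{T+1,f}\;=\;\frac1F\prod_{t=1}^T\frac{e^{-\eta g_{tf}}}{Z_t}\;\ge\;\frac1F\exp\Big(\eta\sum_{t=1}^T(\lambda_t^\top g_t-g_{tf})-T\eta^2m^2\Big).$$

Take logarithms and average over $f$ with weights $\lambda^*_f$. Together with (2), this gives

$$\eta TR\;\le\;\eta\sum_{t=1}^T(\lambda_t-\lambda^*)^\top g_t\;\le\;\log F+T\eta^2m^2.\qquad\square$$

The final assertion of the proposition is Proposition 3 of [5]. That paper assumes the gradient bound on the whole simplex, while we need it only at the iterates.

The reason (7) works is that a step along $-g_t$ is averaged with a step along $+g_t$. All odd powers of $\eta$ then cancel exactly, so there is no Taylor remainder to control. Squaring doubles the exponent, and the factor $\frac12$ in (4) pays for it.

## 5. COMPARISON

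Figure 1 lists what each approach needs beyond (2), (6) and the bookkeeping over time. The last column is the constant $c$ obtained in $R\le c\,m\sqrt{(\log F)/T}$ at the step size of [5]. The theorem requires $c\le2$.

| Approach | Ingredients | Second case? | $c$ |
|---|---|---|---|
| Quadratic [5, 10] | $e^y\le1+y+y^2$ on $[-1,1]$; $\log(1+y)\le y$; crude bound for $T<\log F$ | Yes | 2 |
| Hoeffding [3, 8] | Two derivatives of $\log Z$; variance bound; Taylor's theorem | No | 3/2 |
| Mirror descent [2, 6] | Three-point identity; Pinsker; Hölder; Young | No | 3/2 |
| Symmetrization [14] | Jensen; independent copy; inequality (4) | No | 3 |
| **Section 4** | **AM–GM; inequality (4)** | **No** | **2** |

**Figure 1: Ingredients of the regret proofs.**

The quadratic approach is the nearest competitor, and it is already short. Its main case uses two elementary inequalities, as our whole proof does. We save its second case, the check that $\eta m\le1$, and the verification of an inequality on a restricted range.

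The Hoeffding and mirror descent approaches give a better constant than the theorem asks for, at the cost of heavier tools. Symmetrization is about as elementary as our argument, but does not reach the required constant.

## 6. CONCLUSION

For convex losses with bounded subgradients, the regret guarantee of the GCD trainer follows from one application of AM–GM per query, a power series comparison, and the fact that a probability is at most 1. Pták's device of adding a sum to its reciprocal counterpart gives exactly the constant of [5], with no condition relating the horizon to the number of features. Whether an equally short argument can reach Hoeffding's sharper constant is a natural next question.

## 7. REFERENCES

[1] A. Balsubramani. Adaptive Bayes exactly tracks information over intrinsic time. arXiv:2607.08789, 2026.

[2] A. Beck and M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters*, 31(3):167–175, 2003.

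[3] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[4] S. de Rooij, T. van Erven, P. D. Grünwald, and W. M. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 15:1281–1316, 2014.

[5] A. Dubey, S. Chakrabarti, and C. Bhattacharyya. Diversity in ranking via resistive graph centers. In *SIGKDD Conference*, 2011.

[6] J. Duchi, S. Shalev-Shwartz, Y. Singer, and A. Tewari. Composite objective mirror descent. In *COLT*, pages 14–26, 2010.

[7] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[9] J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132(1):1–63, 1997.

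[10] T. Lattimore. Bandit convex optimisation. arXiv:2402.06535, 2024.

[11] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2):212–261, 1994.

[12] V. Pták. The Kantorovich inequality. *American Mathematical Monthly*, 102:820–821, 1995.

[13] O. Schlisselberg, A. Cohen, and Y. Mansour. Improved regret via variance-aware policy optimization in adversarial MDPs. arXiv:2611.17469, 2026.

[14] M. J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.
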